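# A short proof of global convergence for multidirectional algorithms in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gómez and Romero proved that multidirectional descent with an angle condition and Wolfe's conditions is globally convergent to stationary points, for every $C^1$ function bounded below on a real normed space. We give a short, self-contained proof based on two norm inequalities and one passage to the limit. The same argument covers exact search, provided that search has a solution. It also shows that the accumulation points of their discretized optimal control algorithm are stationary, when the cost is $C^1$ and bounded below on $L_2$ and the error tests use the $L_2$ norm. For this last result Wolfe's conditions need not be transferred from the discrete problem to the continuous one.

AMS Subject Classification: 49M37, 65K10, 90C48.

## 1 INTRODUCTION

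Global convergence of multidirectional descent algorithms in an arbitrary real normed space was established by Gómez and Romero [4]. Their main theorem, [4, Theorem 3], concerns inexact search with a variable number of directions, and [4, Theorem 2] is its companion for exact search. Each proof verifies by contradiction the hypotheses of Polak's convergence theorem [7], using two auxiliary lemmas. The application to optimal control takes four more lemmas and a theorem, which carry Wolfe's conditions from the discrete problems to the continuous one.

In this paper we deduce these convergence results from a single lemma with a three-sentence proof. It asks that the objective fall by a fixed multiple of the gradient norm times the step length, and that the gradient change by a fixed fraction of its norm. Section 2 proves the main theorem under exactly its original hypotheses, and quotes no convergence theorem.

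The underlying mechanism, that the curvature condition forbids short steps away from stationary points, is classical. It goes back to Wolfe [8], and the closest argument we know is Fletcher's [3, Theorem 2.5.1], for a uniformly continuous gradient in finite dimensions. Mannel [5, Remark 4.9 and Theorem 4.11] treats a merely continuous gradient, for an L-BFGS method in Hilbert space, by localizing a Zoutendijk-type condition, and notes that this extends to other descent methods. Our first inequality is a form of the descent condition of Absil, Mahony and Andrews [1]. That the two line search conditions may be tested at different points is also known (see Christianson [2]).

For inexact search alone, our proof is therefore a streamlined form of the classical argument and not a new mechanism. The simplification is to discard directions and directional derivatives before taking any limit. No Zoutendijk condition is then needed, and exact search requires no second convergence argument. Moreover, the two inequalities survive discretization errors by the triangle inequality, which replaces the whole transfer argument of [4]. Section 3 gives this application and explains where its original wording must be corrected.

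## 2 GLOBAL CONVERGENCE THEORY

Let $X$ be a real normed space, not necessarily complete, and let $f:X\to\mathbb R$ be continuously Fréchet differentiable and bounded below. For the problem

$$\min_{x\in X} f(x) \tag{1}$$

we write $\nabla f(x)\in X^*$ for the derivative and $\Gamma=\{x:\nabla f(x)=0\}$ for the stationary set. Fix $\rho\in(0,1)$ and $0<\alpha<\beta<1$.

**Definition 1** *A vector $s\ne0$ is a $\rho$-direction at $x$ if*

$$\langle\nabla f(x),s\rangle\le-\rho\,\|\nabla f(x)\|\,\|s\|. \tag{2}$$

*The point $y=x+s$ is a Wolfe point from $x$ if, in addition,*

$$f(y)\le f(x)+\alpha\langle\nabla f(x),s\rangle, \tag{3}$$

$$\langle\nabla f(y),s\rangle\ge\beta\langle\nabla f(x),s\rangle. \tag{4}$$

**Definition 2** *For $x\in X$ and $p\ge1$, let $E$ range over the subspaces that are spanned by $p$ vectors, not necessarily independent, and contain a $\rho$-direction at $x$. The inexact search set $\bar A_p(x)$ consists of the Wolfe points from $x$ that lie in some $x+E$. The exact search set $A_p(x)$ consists of the points that minimize $f$ on some $x+E$.*

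Every Wolfe point $y$ from $x$ belongs to $\bar A_p(x)$, since all $p$ vectors may be taken equal to $y-x$.

**Definition 3** *A run of an algorithm starts at any $x_0$ and chooses $x_{n+1}$ in the current search set of $x_n$. It ends at $x_n$ if that set is empty or the chosen point does not lower $f$. The algorithm is globally convergent to $\Gamma$ if every finite run ends in $\Gamma$ and every accumulation point of an infinite run lies in $\Gamma$.*

**Lemma 1** *Let $a,b>0$, and let the sequences $\{x_n\},\{y_n\}\subset X$ satisfy, for all $n$,*

$$f(x_n)-f(x_{n+1})\ge a\,\|\nabla f(x_n)\|\,\|y_n-x_n\|, \tag{5}$$

$$\|\nabla f(y_n)-\nabla f(x_n)\|\ge b\,\|\nabla f(x_n)\|. \tag{6}$$

*Then every accumulation point of $\{x_n\}$ lies in $\Gamma$.*

**Proof.** Suppose that a subsequence of $\{x_n\}$ tends to $x\notin\Gamma$. The values $f(x_n)$ are nonincreasing, so they converge to $f(x)$ and the left side of (5) tends to $0$. Along the subsequence, (5) therefore gives $y_n\to x$, and then (6) gives $0\ge b\|\nabla f(x)\|$, a contradiction. □

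**Lemma 2** *i) If $y$ is a Wolfe point from $x$, then, whether or not $f$ is bounded below,*

$$\begin{aligned} f(x)-f(y)&\ge\alpha\rho\,\|\nabla f(x)\|\,\|y-x\|,\\ \|\nabla f(y)-\nabla f(x)\|&\ge(1-\beta)\rho\,\|\nabla f(x)\|.\end{aligned} \tag{7}$$

*ii) If $d$ is a $\rho$-direction at $x\notin\Gamma$, then $x+td$ is a Wolfe point from $x$ for some $t>0$, with strict inequality in (3) and (4).*

**Proof.** i) The first inequality is (3) combined with (2). For the second, (4) and (2) give

$$\langle\nabla f(y)-\nabla f(x),s\rangle\ge-(1-\beta)\langle\nabla f(x),s\rangle\ge(1-\beta)\rho\,\|\nabla f(x)\|\,\|s\|,$$

and we divide by $\|s\|$.

ii) Put $c=\langle\nabla f(x),d\rangle<0$ and take the usual auxiliary function $\psi(t)=f(x+td)-\alpha ct$ (compare [6]). Since $\psi'(0)<0$ and $\psi(t)\to+\infty$ as $t\to+\infty$, its minimum on $[0,\infty)$ is attained at some $t>0$. Now $\psi(t)<\psi(0)$ is the strict form of (3). Also $\psi'(t)=0$ reads $\langle\nabla f(x+td),d\rangle=\alpha c>\beta c$, which gives the strict form of (4). □

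The main theorem follows.

**Theorem 1** ([4, Theorem 3]) *Let $f$ be $C^1$ and bounded below on a real normed space, let $\rho\in(0,1)$ and let $0<\alpha<\beta<1$. For every sequence $\{p_n\}$ of positive integers, the algorithm $x_{n+1}\in\bar A_{p_n}(x_n)$ is globally convergent to $\Gamma$.*

**Proof.** At $x\notin\Gamma$ a $\rho$-direction exists, by the definition of the dual norm and because $\rho<1$. By Lemma 2, Wolfe points from $x$ exist and all of them lower $f$, so no run ends at $x$. On an infinite run, (7) gives (5) and (6) with $y_n=x_{n+1}$, and Lemma 1 applies. □

For exact search we compare the new iterate with a Wolfe point, as is done in [4].

**Theorem 2** ([4, Theorem 2]) *Under the same assumptions, let $p\ge1$ and suppose that $A_p(x)\ne\emptyset$ for $x\notin\Gamma$. Then the algorithm $x_{n+1}\in A_p(x_n)$ is globally convergent to $\Gamma$.*

**Proof.** If $x_n\notin\Gamma$, Lemma 2 provides a Wolfe point $y_n$ in the affine space being searched. Hence $f(x_{n+1})\le f(y_n)<f(x_n)$, the run continues, and (7) gives (5) and (6). If the run continues from $x_n\in\Gamma$, both inequalities hold with $y_n=x_n$. Apply Lemma 1. □

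**Remark 1** Nonempty search sets outside $\Gamma$ are part of the definition of an algorithm in [4, Definition 2]. For exact search this property has to be assumed, as $f(x)=e^x$ on $\mathbb R$ shows.

## 3 APPLICATION TO OPTIMAL CONTROL PROBLEMS

### 3.1 The Discrete Approximations

Let $F$ and $\varphi$ be $C^1$, and consider

$$\min_{u\in L_2([t_0,t_1],\mathbb R^m)} J(u)=\varphi(z(t_1)),\qquad \dot z=F(z,u),\quad z(t_0)=z_0. \tag{8}$$

Throughout this section $J$ is assumed to be $C^1$ and bounded below on $L_2$. The argument in [4] uses these properties too, when it applies its Theorem 3 to $J$. Norms and inner products are those of $L_2$.

Let $V_N$ be the space of step functions on the uniform partition with step $h=(t_1-t_0)/N$. For $u\in V_N$ with values $u^0,\dots,u^{N-1}$, Euler's scheme $z_{i+1}=z_i+hF(z_i,u^i)$ defines $J_N(u)=\varphi(z_N)$. Let $g_N(u)\in V_N$ be the $L_2$ gradient of $J_N$, which is $1/h$ times its Euclidean gradient. The two norms on $V_N$ are proportional, so they define the same Wolfe points.

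**Definition 4** *The control $v$ is $\varepsilon$-acceptable from $u$ if there is an $N$ such that $u,v\in V_N$, the point $v$ is a Wolfe point from $u$ for $J_N$, and*

$$\|\nabla J(w)-g_N(w)\|\le\varepsilon\|\nabla J(u)\|\quad\text{for } w=u \text{ and } w=v, \tag{9}$$

$$|J(v)-J(u)-J_N(v)+J_N(u)|\le\varepsilon\|\nabla J(u)\|\,\|v-u\|. \tag{10}$$

These are the tests (35)–(37) of [4].

### 3.2 Relations between the Discrete and Continuous Conditions

**Lemma 3** *If $0<\varepsilon<1$ and $v$ is $\varepsilon$-acceptable from $u$, then*

$$J(u)-J(v)\ge a\,\|\nabla J(u)\|\,\|v-u\|,\qquad \|\nabla J(v)-\nabla J(u)\|\ge b\,\|\nabla J(u)\|,$$

*where $a=\alpha\rho(1-\varepsilon)-\varepsilon$ and $b=(1-\beta)\rho(1-\varepsilon)-2\varepsilon$.*

**Proof.** Write (7) for $J_N$ and insert $\|g_N(u)\|\ge(1-\varepsilon)\|\nabla J(u)\|$, which follows from (9). Replacing $J_N$ and $g_N$ by $J$ and $\nabla J$ on the left sides lowers the first constant by at most $\varepsilon$, by (10), and the second by at most $2\varepsilon$, by (9). □

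Both constants are positive exactly when

$$\varepsilon<\min\left\{\frac{\alpha\rho}{1+\alpha\rho},\ \frac{(1-\beta)\rho}{2+(1-\beta)\rho}\right\}. \tag{11}$$

Lemma 3 is all that convergence requires. The transfer theorem of [4] is not used below, but it also has a short proof. Put

$$\gamma_*=\min\left\{\frac{\alpha}{1+\alpha},\frac{1-\beta}{1+\beta}\right\},\qquad \hat\rho=\frac{\rho}{1+(1+\rho)\gamma_*}.$$

Then $\hat\rho$ is the number in [4, (39)], and the tolerance condition [4, (34)] is equivalent to

$$\varepsilon<\gamma_*\hat\rho=\min\left\{\frac{\alpha\rho}{1+\alpha(2+\rho)},\ \frac{(1-\beta)\rho}{2+(1-\beta)\rho}\right\}. \tag{12}$$

In particular, it implies (11).

**Theorem 3** ([4, Theorem 4]) *Let $\varepsilon>0$ satisfy (12). Then one can choose successively*

$$\rho_1\in(\hat\rho,\ \rho-\varepsilon(1+\rho)),\qquad \alpha_1\in(0,\ \alpha-\gamma(1+\alpha)),\qquad \beta_1\in(\beta+\gamma(1+\beta),\ 1),$$

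*where $\gamma=(\rho-\rho_1)/(\rho_1(1+\rho))$. For every such choice, each $v$ that is $\varepsilon$-acceptable from $u$ is a Wolfe point from $u$ for $J$, with parameters $\rho_1,\alpha_1,\beta_1$.*

**Proof.** The first interval is nonempty because $\hat\rho=\rho-(1+\rho)\gamma_*\hat\rho$. Since

$$\rho_1=\frac{\rho}{1+(1+\rho)\gamma}=\rho-(1+\rho)\gamma\rho_1,$$

the bounds on $\rho_1$ give $\gamma<\gamma_*$ and $\varepsilon<\gamma\rho_1$. The former makes the other two intervals nonempty.

Put $s=v-u$, $G=\|\nabla J(u)\|$ and $\sigma=-\langle\nabla J(u),s\rangle$. From (9) and (2) for $J_N$ we get

$$\sigma\ge(\rho(1-\varepsilon)-\varepsilon)\,G\|s\|\ge\rho_1G\|s\|.$$

This is the required angle condition, and it shows that $\varepsilon G\|s\|\le\gamma\sigma$. Hence (9), (10) and the conditions (3), (4) for $J_N$ give

$$J(v)-J(u)\le\alpha(-\sigma+\gamma\sigma)+\gamma\sigma\le-\alpha_1\sigma,$$

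$$\langle\nabla J(v),s\rangle\ge\beta(-\sigma-\gamma\sigma)-\gamma\sigma\ge-\beta_1\sigma.\qquad\square$$

### 3.3 Global Convergence of the Algorithm

In our notation, the first of the two consistency hypotheses of [4, Theorem 5] is the following.

**(H)** For every $M$, we have $g_{2^kM}\to\nabla J$ as $k\to\infty$, uniformly on $B_M=\{w\in V_M:\|w\|\le M\sqrt{m(t_1-t_0)}\}$.

**Theorem 4** *Let $J$ be $C^1$ and bounded below on $L_2$, and let $\varepsilon>0$ satisfy (11). Starting from some $u_0\in V_{N_0}$, choose each $u_{l+1}$ among the controls that are $\varepsilon$-acceptable from $u_l$.*

*i) Every accumulation point of an infinite run is stationary for $J$.*

*ii) If (H) holds, every finite run ends at a stationary point.*

**Proof.** i) By Lemma 3, Lemma 1 applies with $x_l=u_l$ and $y_l=u_{l+1}$.

ii) Let $u\in V_{M_0}$ be nonstationary. By Lemma 3 every control acceptable from $u$ lowers $J$, so it suffices to find one. Lemma 2 with $d=-\nabla J(u)$ gives a point $v$ that satisfies (2)–(4) strictly for $J$. These strict inequalities persist under small changes of $v$. By density we may thus take $v\in V_M$ with $M=2^jM_0$, and after increasing $j$ we have $u,v\in B_M$.

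For $N=2^kM$, let $\delta_N$ be the supremum of $\|\nabla J-g_N\|$ on the segment $[u,v]$. Then $\delta_N\to0$ by (H). The mean value theorem for $J-J_N$ bounds the left side of (10) by $\delta_N\|v-u\|$. So for large $k$ the tests (9) and (10) hold, and the strict inequalities (2)–(4) pass from $J$ to $J_N$. □

**Remark 2** Algorithm (Daa) of [4] is a procedure that searches for acceptable controls. Its step 5.2c prints the Euclidean norm of the increment, whereas inequality (37), on which the proof in [4] relies, has the $L_2$ norm. We follow (37) and make no claim about the other reading. Every step accepted by (Daa) is then $\varepsilon_0$-acceptable, where its initial tolerance $\varepsilon_0$ satisfies (12). Hence every accumulation point of its iterates is stationary, by Theorem 4 i). If (Daa) stops, its last iterate is stationary by its stopping test.

### 3.4 Final Remarks

Theorem 5 of [4] speaks of Riemann integrable local minima, and treats every finite sequence of iterates as ending at a solution. Remark 2 says less, and the following examples show that it must. In each of them $[t_0,t_1]=[0,1]$, $m=1$, $z_0=0$, and both consistency hypotheses of [4] hold.

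1\) *"Local minimum" has to mean "stationary point".* For $\dot z=u$ and $\varphi(z)=\cos z$, algorithm (Daa) started at $u_0=0$ stops at once, at a maximum.

2\) *The limit need not be Riemann integrable.* Take $\dot z=u$ and $\varphi(z)=z^2$, so that $J(u)=(\int u)^2$ and Euler's scheme is exact. Let $w_j$ be the Haar function of unit norm supported on $[8^{-j},2\cdot8^{-j})$, and put $u_l=2^{-l}+\sum_{j=1}^l2^{-j}w_j$. For $s=u_{l+1}-u_l$ we have

$$\langle\nabla J(u_l),s\rangle=-4^{-l}=-\tfrac1{\sqrt2}\|\nabla J(u_l)\|\,\|s\|,$$

$$J(u_{l+1})-J(u_l)=-\tfrac34\,4^{-l},\qquad \langle\nabla J(u_{l+1}),s\rangle=-\tfrac12\,4^{-l}.$$

On sufficiently fine dyadic partitions this is a run of (Daa) with $\rho=\frac12$, $\alpha=\frac1{10}$, $\beta=\frac9{10}$. Its limit has modulus $2^{j/2}$ on the support of $w_j$, so it is not essentially bounded.

3\) *The inner loop of (Daa) need not end.* Fix $N>1/\varepsilon_0$ and, treating time as a state variable, take

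$$J(u)=\int_0^1\left[\tfrac12(u-1)^2+u^2\sin^2(\pi Nt)\right]dt.$$

On $V_N$ we have $J_N(w)=\frac12\|w-1\|^2$ and $\|\nabla J(w)-g_N(w)\|=\sqrt{3/2}\,\|w\|$. Start on this partition at $u_0=0$, where $\|\nabla J(0)\|=1$. The discrete gradient is exact there, so step 5.1 never refines the partition. By (7), every discrete Wolfe point $v$ has $\|v\|\ge(1-\beta)\rho>\varepsilon_0$, and therefore fails (9). An acceptable control does exist by the proof of Theorem 4 ii), but only on another partition.

These corrections concern the application only. Theorem 1 is the main theorem of [4] with its hypotheses and conclusion unchanged.
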